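# On Making Stochastic Classifiers Deterministic and Orderly: The Exact Trade-off for High-Dimensional Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing turns a stochastic classifier $f$ into a deterministic one with nearly the same rates on $m$ metrics, but it gives unrelated predictions to similar inputs. We determine how much of this disorder is unavoidable when inputs are standard Gaussian in $\mathbb R^d$ and the metrics are worst-case. Fix an integer $k\ge1$, take $d^{k-1}\ll\ln m\ll d^k$, let $d\to\infty$, and then let the tolerance on the rates tend to zero.

For every $f$, we find the asymptotically least probability that two $\rho$-correlated inputs receive different predictions. For a fair coin it is $\arccos(\rho^k)/\pi$, whereas accurate hashing of clusters approaches $1/2$ however the clusters are chosen. The optimum is attained by hashing with a random spherical harmonic of degree $k$. This method ignores the metrics, while the lower bound covers methods that know them. In the same limit, we find the least area of the decision boundary for a fixed classifier of finite variation. We also give an analogue for stochastic ensembles.

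## 1 Introduction

Training under fairness or other rate constraints often produces a stochastic classifier. Cotter, Gupta and Narasimhan [1] showed that its coin flips can be replaced by a hash of the input, with little change to its rates. They also pointed out that a useful deterministic classifier should be *orderly*, meaning that similar inputs usually receive the same prediction. They proposed clustering the inputs before hashing, and left open how much better one can do.

We answer this question, including the constant, for high-dimensional standard Gaussian inputs and exponentially many metrics. Such collections arise when rates must hold on every subgroup in a model class [5], or when the metric is chosen by someone who has queried the classifier.

The answer is a staircase. It is constant over each range $d^{k-1}\ll\ln m\ll d^k$. Within that range, the metrics can detect any dependence on polynomials of degree below $k$. The classifier must therefore draw its substitute for randomness from polynomials of degree at least $k$, and we show that one random polynomial of degree $k$ is the best source.

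Section 2 measures disorder by the disagreement between correlated inputs, and covers every measurable $f$. Section 3 measures it by the area of the decision boundary, and Section 4 treats ensembles. Proofs are in the appendix.

### 1.1 Related Work

Wu, Chen and Liu [2] improved the orderliness of [1] by clustering with a locality-sensitive hash. Recent derandomizations in learning theory also fix one seed per cell of a partition [3, 4]. Proposition 1 shows that hashing the cells of a partition cannot be optimal here. Its proof is the hypercontractive argument used for locality-sensitive hashing in [17].

For $k=1$, our lower bounds are essentially the Gaussian inequalities of Borell [6, 7], Bobkov [8], and Milman and Neeman [10]. The closest antecedent is the theorem of Goldman and Novaga [9] that Bobkov's functional is the weak relaxation of perimeter in Wiener space. Mossel and Neeman [11] showed that a noise-stable set can be nearly uncorrelated with all halfspaces, and our case $k=2$ determines how stable such a set can be. To our knowledge, the sharp bounds for $k\ge2$ are new.

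The proofs decompose polynomials into nearly independent Gaussian ones. This idea is due to Kane [12] and De and Servedio [13], and was applied to noise stability in [14]; see also [21]. We prove the limiting form that we need. Our construction applies threshold rounding of Gaussian projections, as used in semidefinite programming [16], to spherical harmonics.

## 2 Stochastic Classifiers

Throughout, $x$ has the standard Gaussian distribution $\gamma$ on $\mathbb R^d$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A stochastic classifier is a measurable $f:\mathbb R^d\to[0,1]$, and a deterministic classifier $\hat f$ takes values in $\{0,1\}$.

As in [1], a metric consists of a binary loss $\ell$, a subset $\mathcal X_\ell$ of positive measure, and its own conditional label distribution. Its rate is
$$E_\ell(f)=\mathbb E\big[f(x)\ell(1,y)+(1-f(x))\ell(0,y)\mid x\in\mathcal X_\ell\big].$$
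Hence
$$E_\ell(\hat f)-E_\ell(f)=\frac{\mathbb E[w(\hat f-f)]}{\gamma(\mathcal X_\ell)}\tag{1}$$
for a function $w$ with $|w|\le\mathbf 1_{\mathcal X_\ell}$.

We call a metric *global* if $\mathcal X_\ell=\mathbb R^d$. Every measurable $w:\mathbb R^d\to[-1,1]$ arises from a global metric: take the error rate with $\Pr\{y=1\mid x\}=(1-w(x))/2$. We say that $\hat f$ is *$\varepsilon$-accurate* on a collection of metrics if (1) has absolute value at most $\varepsilon$ for each of them.

For $\rho\in(0,1)$, let $x'=\rho x+\sqrt{1-\rho^2}\,x''$, where $x''$ is an independent copy of $x$. The *disagreement* of $\hat f$ is
$$\operatorname{Dis}_\rho(\hat f)=\Pr\{\hat f(x)\ne\hat f(x')\}.$$
For standard normals $Z,Z'$ with correlation $\sigma$, put $\Lambda_\sigma(a,b)=\Pr\{\Phi(Z)\le a,\ \Phi(Z')\le b\}$. The optimal disagreement will turn out to be
$$A_{k,\rho}(f)=\mathbb E\big[f(x)+f(x')-2\Lambda_{\rho^k}(f(x),f(x'))\big].$$
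For the fair coin $f\equiv1/2$, this equals $\arccos(\rho^k)/\pi$.

### 2.1 Lower Bound

**Theorem 1.** *Fix an integer $k\ge1$, $\rho\in(0,1)$ and $\eta>0$. There are $\varepsilon>0$ and $C<\infty$ with the following property. For every $d$ and every stochastic classifier $f$ on $(\mathbb R^d,\gamma)$, there are at most $\exp(Cd^{k-1})$ global metrics such that every deterministic $\hat f$ that is $\varepsilon$-accurate on them satisfies*
$$\operatorname{Dis}_\rho(\hat f)\ge A_{k,\rho}(f)-\eta.$$

The metrics are fixed before $\hat f$ is chosen, so the bound applies to methods that are given them. The constants come from a compactness argument and are not explicit.

### 2.2 Clustering and Hashing

Hashing clusters is far from this bound, even if only one rate has to be preserved.

**Proposition 1.** *Let $f\equiv1/2$, and let $\pi$ be a possibly random partition of $(\mathbb R^d,\gamma)$ into countably many clusters. Given $\pi$, let $\hat f$ assign unbiased, pairwise independent labels to the clusters. If the positive rate of $\hat f$ has mean squared error at most $\varepsilon^2$, then*
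$$\mathbb E\operatorname{Dis}_\rho(\hat f)\ge\tfrac12\Big(1-(4\varepsilon^2)^{\frac{1-\rho}{1+\rho}}\Big).$$

As $\varepsilon\to0$, the bound approaches $1/2$, which is the disagreement of independent coin flips.

### 2.3 Polynomial Hashing

Let $d\ge3$, and let $Y_1,\dots,Y_N$ be an orthonormal basis of the degree-$k$ spherical harmonics, for the uniform probability measure on the sphere. Multilinear monomials are harmonic, so $N\ge\binom dk$. Sample $G\sim\mathcal N(0,\mathrm{Id}_N)$ once, and define
$$\psi(x)=\frac{(Y_1,\dots,Y_N)(x/|x|)}{\sqrt N},\qquad g(x)=\langle G,\psi(x)\rangle,\qquad \hat f_G(x)=\mathbf 1\{f(x)\ge\Phi(g(x))\}.$$
This is the threshold rule of [1], with $\Phi(g(x))$ in place of the hash value.

**Theorem 2.** *For every stochastic classifier $f$ on $(\mathbb R^d,\gamma)$ and any $m$ metrics, with probability at least $1-\delta$ over $G$, every one of the metrics satisfies*
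$$|E_\ell(\hat f_G)-E_\ell(f)|\le\sqrt{\frac{\ln(2m/\delta)}{2N\gamma(\mathcal X_\ell)}}.$$
*Moreover, for fixed $k$ and $\rho$, we have $\mathbb E_G\operatorname{Dis}_\rho(\hat f_G)=A_{k,\rho}(f)+o(1)$ as $d\to\infty$, uniformly in $f$.*

For global metrics, the first bound is Hoeffding's bound for $N$ independently labeled clusters of equal mass. The polynomial hash attains it with much less disagreement.

Let $\operatorname{OPT}_\rho(f,m,\varepsilon)$ be the supremum, over collections of $m$ global metrics, of the infimum of $\operatorname{Dis}_\rho$ over $\varepsilon$-accurate deterministic classifiers.

**Corollary 1.** *Fix $k$ and $\rho$. If $\ln m_d/d^{k-1}\to\infty$ and $\ln m_d/d^k\to0$, then*
$$\lim_{\varepsilon\to0}\ \limsup_{d\to\infty}\ \sup_f\ \big|\operatorname{OPT}_\rho(f,m_d,\varepsilon)-A_{k,\rho}(f)\big|=0.$$

### 2.4 Repeated Use

Suppose that an adversary makes $Q$ adaptive queries to the classifier and then picks a global metric. Given its own coins, it can pick only $2^Q$ different metrics. By Theorem 2, the polynomial hash therefore withstands $Q=o(d^k)$ queries.

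Conversely, $O(\varepsilon^{-2}Cd^{k-1})$ random queries estimate all the rates in Theorem 1 to within $\varepsilon/3$, with high probability. If the disagreement is below $A_{k,\rho}(f)-\eta$, then a computationally unbounded adversary who knows $f$ can use these estimates to find a rate that is wrong by $\varepsilon/3$.

## 3 Decision Boundaries

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. If $h:\mathbb R^d\to[0,1]$ has a $\gamma$-integrable weak gradient, put
$$B_k(h)=\mathbb E\sqrt{k\,I(h)^2+|\nabla h|^2}.\tag{2}$$
For a general $f$, let $B_k^\eta(f)$ be the infimum of (2) over such $h$ with $\mathbb E|h-f|\le\eta$, and let $B_k(f)=\lim_{\eta\to0}B_k^\eta(f)$.

The two definitions agree. Indeed, integration by parts writes (2) as a supremum of $L^1$-continuous functionals, so it is lower semicontinuous.

The case $k=0$ is the Gaussian total variation, which we denote by $\operatorname{Area}(f)$. For a deterministic classifier it is the Gaussian surface area of the decision boundary.

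**Theorem 3.** *Fix an integer $k\ge1$.*

*(i) For all $\Gamma,\eta>0$, there are $\varepsilon>0$ and $C<\infty$ with the following property. For every $d$ and every $f$ on $(\mathbb R^d,\gamma)$ with $\operatorname{Area}(f)\le\Gamma$, there are at most $\exp(Cd^{k-1})$ global metrics such that every $\varepsilon$-accurate deterministic $\hat f$ has*
$$\operatorname{Area}(\hat f)\ge B_k^\eta(f)-\eta.$$

*(ii) For $d\ge3$ and every $f$, we have $\mathbb E_G\operatorname{Area}(\hat f_G)\le B_k(f)+k/\sqrt d$.*

**Corollary 2.** *Let $f$ be a fixed function of the first $d_0$ coordinates with $\operatorname{Area}(f)<\infty$. In the limit of Corollary 1, the least area of an $\varepsilon$-accurate classifier, under worst-case global metrics, converges to $B_k(f)$.*

For example, the probit classifier $f(x)=\Phi(\beta x_1)$ has optimal area $\sqrt{(k+\beta^2)/(2\pi(1+\beta^2))}$.

## 4 Stochastic Ensembles

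A stochastic ensemble chooses among $n\ge2$ deterministic classifiers with positive probabilities $p=(p_1,\dots,p_n)$. The variable binning method of [1] replaces this choice by a *selector* $s=(s_1,\dots,s_n)$, which consists of the indicators of a partition. Its boundary has area $\operatorname{Area}(s)=\frac12\sum_a\operatorname{Area}(s_a)$.

Call $s$ *$(k,\varepsilon)$-balanced* if
$$\big|\mathbb E\big[(s_a-p_a)\mathbf 1\{q>0\}\big]\big|\le\varepsilon$$
for every $a$ and every polynomial $q$ of degree less than $k$. That is, each member receives its share of every group defined by such a polynomial.

Choose $\theta\in\mathbb R^n$ so that the cells $\{z\in\mathbb R^n:\arg\max_b(z_b+\theta_b)=a\}$ have Gaussian measures $p_a$. Let $\mathcal I(p)$ be the area of this partition. The *polynomial selector* chooses member $\arg\max_a(g_a(x)+\theta_a)$, where $g_1,\dots,g_n$ are independent copies of $g$.

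**Theorem 4.** *Fix $k$ and $p$, and let the inputs be standard Gaussian.*

*(i) For every $\eta>0$ there is an $\varepsilon>0$ such that, in every dimension, every $(k,\varepsilon)$-balanced selector has area at least $\sqrt k\,\mathcal I(p)-\eta$.*

*(ii) As $d\to\infty$, the polynomial selector has expected area at most $(\sqrt k+o(1))\,\mathcal I(p)$, and it is $(k,o(1))$-balanced with probability $1-o(1)$. For any base classifiers, it also satisfies the accuracy bound of Theorem 2.*

For $n=2$, this is a higher-order Gaussian isoperimetric inequality. A set that contains nearly a $p_1$ share of every such group has surface area at least $\sqrt k\,I(p_1)-o(1)$, and the constant is best possible.

## 5 Conclusions and Future Work

In the regime studied here, knowing the metrics does not help in the worst case. One random polynomial is optimal for every classifier, and at every fixed correlation $\rho$. We have not determined the transition windows $\ln m\asymp d^k$, the sharp behavior when $k$ grows with $d$, or explicit constants in the lower bounds. Non-Gaussian inputs also remain open.

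# Appendix

## A Proofs

### A.1 Preliminaries

Let $\Pi_l$ project $L^2(\gamma)$ onto the $l$th *chaos*, the span of the Hermite polynomials of total degree $l$. Put
$$L=\Delta-x\cdot\nabla=-\sum_l l\,\Pi_l,\qquad T_\rho=\sum_l\rho^l\Pi_l.$$
Then $T_\rho h(x)=\mathbb E[h(x')\mid x]$. We use the following published results.

**(F1) Chaos calculus [15].** On polynomials of bounded degree, the $L^r$ norms with $2\le r<\infty$ are equivalent, with constants independent of $d$. Elements of the $l$th chaos are written $H_l(S)$, where $S$ is a symmetric $l$-tensor. They satisfy $\mathbb E[H_l(S)H_l(S')]=l!\langle S,S'\rangle$ and
$$H_l(S)H_{l'}(S')=\sum_{r=0}^{\min(l,l')}r!\binom lr\binom{l'}r H_{l+l'-2r}\big(\operatorname{sym}(S\otimes_rS')\big),$$
where $\otimes_r$ contracts $r$ indices. Since $2\langle\nabla q,\nabla q'\rangle=L(qq')-qLq'-q'Lq$, the inner product of the gradients is the same sum with its $r$th term multiplied by $r$.

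**(F2) Borell's inequality [6, 7].** For $[0,1]$-valued $h,h'$ and $\sigma\in(0,1)$, we have $\mathbb E[h\,T_\sigma h']\le\Lambda_\sigma(\mathbb Eh,\mathbb Eh')$. By martingale convergence, this also holds with countably many coordinates.

**(F3) Bobkov's inequality [8].** For Lipschitz $[0,1]$-valued $h$, we have $I(\mathbb Eh)\le\mathbb EI(h)+\mathbb E|\nabla h|$.

**(F4) Smoothing [19].** For $[0,1]$-valued $h$, we have $\mathbb E|\nabla T_\rho h|\le\operatorname{Area}(h)$ and $\mathbb E|h-T_\rho h|\le\arccos(\rho)\operatorname{Area}(h)$.

**(F5) Geometric Brascamp–Lieb inequality [18].** If unit vectors $v_i$ and weights $c_i>0$ satisfy $\sum_ic_iv_iv_i^\top\preceq\mathrm{Id}$, then for nonnegative measurable $h_i$,
$$\mathbb E\prod_ih_i(\langle G,v_i\rangle)^{c_i}\le\prod_i\big(\mathbb Eh_i(Z)\big)^{c_i}.$$
The usual statement assumes equality in the matrix condition. This form follows by adding vectors with $h_i\equiv1$.

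**(F6) Multi-bubble theorem [10].** Every partition of a Gaussian space into cells of positive measures $p_1,\dots,p_n$ has area at least $\mathcal I(p)$. The function $\mathcal I$ is continuous on the interior of the simplex. Dimensions below $n-1$ are covered by adding unused coordinates.

### A.2 Gaussian Coordinates

The lower bounds are proved by contradiction, using sequences of counterexamples in arbitrary dimensions $d_j$. In this section we build a limit space for such sequences. Fix a free ultrafilter on $\mathbb N$, and write $\lim$ for limits along it.

Let $\mathbf H$ be the Hilbert space ultraproduct of the spaces $L^2(\mathbb R^{d_j},\gamma)$. Its elements are norm-bounded sequences $h=(h_j)$, modulo null sequences, with inner product $\langle h,h'\rangle=\lim\mathbb E[h_jh_j']$. The operators $\Pi_l$ and $T_\rho$ act termwise.

Let $\mathbf W_l=\Pi_l\mathbf H$. We always represent its elements by sequences in the $l$th chaos. By (F1), termwise multiplication is well defined and continuous on $\bigoplus_{l\le l_0}\mathbf W_l$, for each $l_0$.

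Call $\xi\in\mathbf W_l$, with $l\ge1$, *primitive* if it is orthogonal to every product $qq'$ with $q\in\mathbf W_r$, $q'\in\mathbf W_{l-r}$ and $1\le r<l$. The primitive elements of each degree form a closed subspace. A *frame* is a countable orthonormal family $(\xi^i)_{i\in J}$ of primitive elements. We write $l_i$ for their degrees.

A frame has a *model space* $\mathbb R^J$, with independent standard normal coordinates $z_i$. Give the Hermite monomial $\mathrm{He}_\alpha(z)$ the weight $\sum_il_i\alpha_i$, and let $\tilde\Pi_l$ project onto weight $l$. Define
$$\tilde T_\rho=\sum_l\rho^l\tilde\Pi_l,\qquad\tilde\nabla=(\sqrt{l_i}\,\partial_i)_{i\in J}.$$
Thus $\tilde T_\rho$ applies noise with correlation $\rho^{l_i}$ to coordinate $i$.

**Lemma 1.** *For every frame there is a linear isometry $\iota:L^2(\mathbb R^J)\to\mathbf H$ such that:*

*(i) $\iota\chi=(\chi(\xi_j))_j$ for every continuous $\chi$ that has polynomial growth and depends on finitely many coordinates.*

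*(ii) $\Pi_l\iota=\iota\tilde\Pi_l$ for every $l$.*

*(iii) $|\nabla[Q(\xi)]|^2=|\tilde\nabla Q|^2(\xi)$ in $\mathbf H$ for every polynomial $Q$.*

*Proof.* Let $(H_l(S_j))_j$ be primitive, and let $1\le r<l$. View $S_j$ as a matrix whose rows are indexed by its first $r$ indices. Since $S_j$ is symmetric, its operator norm equals $\langle S_j,U_j\otimes V_j\rangle$ for some symmetric tensors $U_j,V_j$ of norm at most one. By (F1),
$$l!\,\langle S_j,U_j\otimes V_j\rangle=\mathbb E\big[H_l(S_j)H_r(U_j)H_{l-r}(V_j)\big].$$
This has limit zero, by primitivity. Hence $\lim\|S_j\otimes_rS_j'\|=0$ for every bounded sequence of tensors $S_j'$ of a fixed order at least $r$.

Apply the gradient formula in (F1) to $\xi^i$ and $\xi^{i'}$, where $l_i\ge l_{i'}$. Only the term $r=l_i=l_{i'}$ can survive. Therefore
$$\langle\nabla\xi^i,\nabla\xi^{i'}\rangle=l_i\,\mathbf 1\{i=i'\}\quad\text{in }\mathbf H.$$
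The chain rule now gives (iii). It also gives
$$L[Q(\xi)]=\Big(\sum_il_i(\partial_i^2-z_i\partial_i)Q\Big)(\xi).$$
So $\mathrm{He}_\alpha(\xi)$ is a finite sum of chaos components and an eigenvector of $L$, with eigenvalue $-\sum_il_i\alpha_i$. It therefore lies in the chaos of that degree.

In particular, $\lim\mathbb E\,\mathrm{He}_\alpha(\xi_j)=0$ for $\alpha\ne0$. Thus all joint moments of the frame converge to those of independent standard normals. Every finite subfamily has bounded moments of all orders, so it has a limit law along the ultrafilter. That law is standard Gaussian, since this distribution is determined by its moments.

It follows that $\lim\mathbb E\chi(\xi_j)^2=\mathbb E\chi(z)^2$ for every $\chi$ as in (i). Such functions are dense, so (i) defines an isometry. We have already verified (ii) on Hermite monomials. $\square$

Write $\tilde h=\iota^*h$, where $\iota^*$ is the adjoint. Say that the frame *captures* $h$ if every $\Pi_lh$ lies in the range of $\iota$.

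**Lemma 2.**

*(i) Any frame can be extended to capture finitely many given elements of $\mathbf H$. Extending a frame does not change $\tilde h$ if $h$ was already captured.*

*(ii) The linear map $h\mapsto\tilde h$ preserves nonnegativity, constants and means.*

*(iii) If $h$ is captured, then $T_\rho h=\iota\tilde T_\rho\tilde h$. Hence $\langle h',T_\rho h\rangle=\mathbb E[\tilde h'\,\tilde T_\rho\tilde h]$ for every $h'$.*

*(iv) If $h$ is captured, then $(T_\rho h_j,|\nabla T_\rho h_j|)$ converges in law, with bounded second moments, to $(\tilde T_\rho\tilde h,|\tilde\nabla\tilde T_\rho\tilde h|)$.*

*Proof.* (i) We claim that every element of $\mathbf W_l$ is a limit of polynomials in primitive elements, of weighted degree at most $l$. This is clear for $l\le1$.

For larger $l$, the space $\mathbf W_l$ is the closed span of its primitive elements and the projections $\Pi_l(qq')$, where $q,q'$ are as in the definition of primitivity. Each such projection equals $qq'$ minus components of degree below $l$. The claim follows by induction and continuity of multiplication.

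Countably many primitive elements therefore suffice for all chaos components of the given elements. In each degree, extend the given frame to an orthonormal basis of the closed span of that frame and these elements. By continuity of multiplication again, the resulting frame captures the given elements.

By Lemma 1(ii), $\tilde\Pi_l\tilde h=\iota^*\Pi_lh$. If $\Pi_lh$ is in the range of the old isometry, this expression is unchanged by the extension.

(ii) If $h_j\ge0$, then $\mathbb E[\tilde h\chi]=\lim\mathbb E[h_j\chi(\xi_j)]\ge0$ for every nonnegative $\chi$ as in Lemma 1(i). So $\tilde h\ge0$. The other assertions follow from $\iota1=1$.

(iii) We have $\Pi_lh=\iota\iota^*\Pi_lh=\iota\tilde\Pi_l\tilde h$. Multiply by $\rho^l$ and sum. The series converges to $T_\rho h$ in $\mathbf H$, because the tail beyond degree $l$ has norm at most $\rho^l\|h_j\|_2$ for every $j$.

(iv) Put $\tau=\sqrt\rho$. For every $v\in L^2(\gamma)$,
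$$\|\nabla T_\tau v\|_2^2\le\big(\max_l l\tau^{2l}\big)\|v\|_2^2,$$
and the same bound holds for $\tilde\nabla\tilde T_\tau$.

Choose a polynomial $Q$ within $\beta$ of $\tilde T_\tau\tilde h$ in $L^2$, and let $Q'=\tilde T_\tau Q$. By Lemma 1(ii), $T_\tau[Q(\xi)]=Q'(\xi)$ in $\mathbf H$. Both sides have bounded degree, so their gradients also agree in the limit.

By (iii) and Lemma 1(iii), the pair $(T_\rho h_j,|\nabla T_\rho h_j|)$ is therefore, in the limit, within $O_\rho(\beta)$ in $L^2$ of $(Q',|\tilde\nabla Q'|)(\xi_j)$. The latter converges in law to $(Q',|\tilde\nabla Q'|)(z)$, which is within $O_\rho(\beta)$ of the claimed limit. Let $\beta\to0$. $\square$

### A.3 Lower Bound

We first choose metrics that constrain every low-degree coordinate, as well as the coordinates on which $f$ depends.

Given classifiers $f_j$ and an integer $R\ge1$, let $e_{b,j}$ indicate the event $f_j\in((b-1)/R,\,b/R]$, for $b\in[R]$. Include the value $0$ in the first bin. Write $e_b=(e_{b,j})_j$, and put $C_j=\ln R+(k+j)\ln(3j^2)$.

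**Lemma 3.** *There are collections $\mathcal M_j$ of at most $\exp(C_jd_j^{k-1})$ global metrics with the following property. Suppose that each $u_j$ is deterministic and $1/j$-accurate for $f_j$ on $\mathcal M_j$. Then some frame captures all of $e_b$, $fe_b$ and $ue_b$, and its coordinates split as $z=(z^-,z^+)$, so that:*

*(i) Every coordinate in $z^+$ has degree at least $k$.*

*(ii) $\tilde e_b$ and $\widetilde{fe_b}$ depend only on $z^-$.*

*(iii) $\mathbb E[\widetilde{ue_b}\mid z^-]=\widetilde{fe_b}$.*

*Proof.* First choose a frame that captures all $e_b$ and $fe_b$. Enumerate it and fix representatives. Let $\mathcal Q_j$ be spanned by the polynomials of degree less than $k$, together with the $j$th terms of the first $j$ frame elements. Then
$$\dim\mathcal Q_j\le kd_j^{k-1}+j\le(k+j)d_j^{k-1}.$$

The $L^2$ ball of radius $j$ in $\mathcal Q_j$ has a $1/j$-net of size at most $(3j^2)^{\dim\mathcal Q_j}$. Let $\mathcal M_j$ consist of the metrics with $w=e_{b,j}\cos q$, for $b\in[R]$ and $q$ in this net. Accuracy implies
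$$\big|\mathbb E[(u_j-f_j)e_{b,j}\cos q]\big|\le2/j\tag{3}$$
for every $q$ in the ball.

Now extend the frame to capture all $ue_b$. Let $z^-$ consist of the original coordinates and all coordinates of degree below $k$. This gives (i) and (ii).

Let $q$ be an affine function of finitely many coordinates of $z^-$. For all large $j$, the function $q(\xi_j)$ belongs to the ball. Taking the limit in (3) gives
$$\mathbb E\big[(\widetilde{ue_b}-\widetilde{fe_b})\cos q(z)\big]=0.$$
These cosines span a dense subspace of the square-integrable functions of $z^-$, which proves (iii). $\square$

**Proof of Theorem 1.** Fix $R>4/\eta$, and suppose that the theorem fails. Then it fails for $\varepsilon=1/j$ and $C=C_j$, for every $j$. Let $d_j,f_j$ witness these failures, and choose $\mathcal M_j$ by Lemma 3. We obtain $1/j$-accurate classifiers $u_j$ with
$$\operatorname{Dis}_\rho(u_j)<A_{k,\rho}(f_j)-\eta.\tag{4}$$

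By Lemma 2(ii), $0\le\widetilde{ue_b}\le\tilde e_b$ and $\widetilde{fe_b}\le(b/R)\tilde e_b$. Hence, by Lemma 3,
$$\widetilde{ue_b}(z)=\tilde e_b(z^-)\,v_b(z^-,z^+),$$
where $0\le v_b\le1$ and the mean of $v_b$ over $z^+$ is at most $b/R$.

On $z^+$, the operator $\tilde T_\rho$ factors as $T_{\rho^k}M$. Here $M$ applies correlation $\rho^{l_i-k}$ to coordinate $i$, so it preserves means and the range $[0,1]$. Condition on both correlated copies of $z^-$ and apply (F2). Since $\Lambda_\sigma$ is nondecreasing in each argument,
$$\mathbb E\big[\widetilde{ue_b}\ \tilde T_\rho\widetilde{ue_c}\big]\le\Lambda_{\rho^k}(b/R,c/R)\ \mathbb E[\tilde e_b\,\tilde T_\rho\tilde e_c].$$

Sum over $b$ and $c$, and apply Lemma 2(iii) to both sides. The function $\Lambda_\sigma$ is $1$-Lipschitz in each argument, so
$$\lim\mathbb E[u_jT_\rho u_j]\le\lim\mathbb E\,\Lambda_{\rho^k}(f_j(x),f_j(x'))+2/R.$$
Lemma 3(iii) also gives $\lim\mathbb Eu_j=\lim\mathbb Ef_j$. Since $\operatorname{Dis}_\rho(u_j)=2\mathbb Eu_j-2\mathbb E[u_jT_\rho u_j]$, we conclude that
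$$\lim\big(\operatorname{Dis}_\rho(u_j)-A_{k,\rho}(f_j)\big)\ge-4/R>-\eta.$$
This contradicts (4). $\square$

### A.4 Hashing

**Proof of Proposition 1.** Condition on $\pi$, and let $\mu_c$ be the cluster masses. The mean squared error is $\frac14\sum_c\mu_c^2$. The expected disagreement is $\frac12\Pr\{\pi(x)\ne\pi(x')\}$. Hypercontractivity [15] and Jensen's inequality give
$$\Pr\{\pi(x)=\pi(x')\}\le\sum_c\mu_c^{2/(1+\rho)}\le\Big(\sum_c\mu_c^2\Big)^{\frac{1-\rho}{1+\rho}}.$$
Average over $\pi$ and apply Jensen's inequality again. $\square$

For the polynomial hash, orthonormality and the addition theorem for spherical harmonics give
$$|\psi(x)|=1,\qquad\mathbb E[\psi\psi^\top]=\mathrm{Id}/N.$$
In particular, $g(x)$ is standard normal for each $x\ne0$. We state the concentration bound in a form that also covers ensembles.

**Lemma 4.** *Let $\mathbf g=(g_1,\dots,g_n)$ consist of independent copies of $g$. Let $F:\mathbb R^d\times\mathbb R^n\to[0,1]$ and $w:\mathbb R^d\to[-1,1]$ be measurable, and put $\bar F(x)=\mathbb EF(x,Z)$ for $Z\sim\mathcal N(0,\mathrm{Id}_n)$. Then, for every real $\lambda$,*
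$$\mathbb E_{\mathbf g}\exp\Big(\lambda N\,\mathbb E_x\big[w(x)\big(F(x,\mathbf g(x))-\bar F(x)\big)\big]\Big)\le\exp\big(\lambda^2N\,\mathbb E[w^2]/8\big).$$

*Proof.* Draw $x_1,\dots,x_M$ independently from $\gamma$. Let $c$ be the reciprocal of the largest eigenvalue of $\sum_i\psi(x_i)\psi(x_i)^\top$. Then $cM\to N$ almost surely.

Apply (F5) successively to the $n$ independent coefficient vectors, and then apply Hoeffding's lemma to each factor. This gives
$$\mathbb E_{\mathbf g}\exp\Big(c\lambda\sum_iw(x_i)\big(F(x_i,\mathbf g(x_i))-\bar F(x_i)\big)\Big)\le\exp\Big(\frac{c\lambda^2}8\sum_iw(x_i)^2\Big).$$
By the strong law and Fubini's theorem, for almost every sample sequence the empirical averages converge for almost every $\mathbf g$. Fatou's lemma completes the proof. $\square$

**Proof of Theorem 2.** Take $n=1$ and $F(x,z)=\mathbf 1\{f(x)\ge\Phi(z)\}$, so that $\bar F=f$. In (1) we have $\mathbb Ew^2\le\gamma(\mathcal X_\ell)$. Lemma 4 and Markov's inequality therefore give
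$$\Pr\{|E_\ell(\hat f_G)-E_\ell(f)|>t\}\le2e^{-2N\gamma(\mathcal X_\ell)t^2}.$$
A union bound proves the first claim.

For the second, let $K=\langle\psi(x),\psi(x')\rangle$, which is the correlation of $g(x)$ and $g(x')$. Then
$$\mathbb E_G\operatorname{Dis}_\rho(\hat f_G)=\mathbb E\big[f(x)+f(x')-2\Lambda_K(f(x),f(x'))\big].$$
Let $\tau$ be the cosine of the angle between $x$ and $x'$. The addition theorem and Laplace's formula for Gegenbauer polynomials give
$$K=\mathbb E_\omega\big(\tau+\mathrm i\sqrt{1-\tau^2}\,\omega_1\big)^k,$$
where $\omega$ is uniform on $S^{d-2}$. Hence $|K-\tau^k|\le k\,\mathbb E|\omega_1|\le k/\sqrt{d-1}$.

Since $\tau\to\rho$ in probability, also $K\to\rho^k$ in probability. The function $\Lambda_\sigma(a,b)$ is uniformly continuous on $[-1,1]\times[0,1]^2$, so the claim follows uniformly in $f$. $\square$

**Proof of Corollary 1.** For every $\eta$, Theorem 1 applies once $\varepsilon$ is small and $d$ is large. This gives the lower bound.

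For the upper bound, apply Theorem 2 with $\delta=1/d$. The error bound tends to zero. Since disagreement is nonnegative, some accurate realization has disagreement at most $(A_{k,\rho}(f)+o(1))/(1-1/d)$. $\square$

### A.5 Sanity Check

If $f$ is already deterministic, then $\Lambda_\sigma(f(x),f(x'))=f(x)f(x')$. Thus $A_{k,\rho}(f)=\operatorname{Dis}_\rho(f)$, which is attained by $\hat f=f$.

For the fair coin and $k=1$, the optimal disagreement and area are $\arccos(\rho)/\pi$ and $1/\sqrt{2\pi}$. These are the values of a halfspace.

For $k=2$, they are $\arccos(\rho^2)/\pi$ and $1/\sqrt\pi$. These are the limiting values of the centered ball of measure $1/2$, which is asymptotically balanced on every halfspace.

### A.6 Decision Boundaries

**Proof of Theorem 3(i).** Suppose that the claim fails, and apply Lemma 3 with $R=1$, as in the proof of Theorem 1. We obtain $f_j$ and deterministic $u_j$ with $\operatorname{Area}(f_j)\le\Gamma$ and
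$$\operatorname{Area}(u_j)<B_k^\eta(f_j)-\eta\le\Gamma':=\Gamma+\sqrt k.\tag{5}$$
Choose $\rho$ so close to one that $\beta:=\Gamma'\arccos\rho$ satisfies $\beta\le\min(\eta,1/2)$ and $\sqrt k\,I(\beta)\le\eta/2$.

Put $U=\tilde T_\rho\tilde u$ and $F=\tilde T_\rho\tilde f$. Both take values in $[0,1]$. By Lemma 3, $F=\mathbb E_+U$, where $\mathbb E_+$ averages over $z^+$. We claim that
$$\mathbb E\sqrt{kI(F)^2+|\tilde\nabla F|^2}\le\sqrt k\,\mathbb EI(U)+\mathbb E|\tilde\nabla U|.\tag{6}$$

It suffices to prove this after conditioning $U$ and $F$ on finitely many coordinates. These conditional expectations are Lipschitz and satisfy the same relation. They and their weighted gradients converge in $L^2$, as the Hermite expansions show.

Split $\tilde\nabla=(\tilde\nabla_-,\tilde\nabla_+)$ according to $(z^-,z^+)$. Every degree in $z^+$ is at least $k$. Hence (F3) and Jensen's inequality give
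$$\sqrt k\,I(F)\le\sqrt k\,\mathbb E_+I(U)+\mathbb E_+|\tilde\nabla_+U|,\qquad|\tilde\nabla F|\le\mathbb E_+|\tilde\nabla_-U|.$$
The triangle inequality in $\mathbb R^2$ now gives (6).

By Lemma 2(iv) and (F4), inequality (6) implies
$$\lim B_k(T_\rho f_j)\le\sqrt k\,\lim\mathbb EI(T_\rho u_j)+\lim\operatorname{Area}(u_j).$$
The function $I$ is concave, symmetric about $1/2$, and increasing on $[0,1/2]$. Since $u_j$ is binary, (F4) gives
$$\mathbb EI(T_\rho u_j)=\mathbb EI(|T_\rho u_j-u_j|)\le I(\beta).$$
Also $\mathbb E|T_\rho f_j-f_j|\le\eta$, so $B_k^\eta(f_j)\le B_k(T_\rho f_j)$. Therefore $\lim B_k^\eta(f_j)\le\lim\operatorname{Area}(u_j)+\eta/2$, which contradicts (5). $\square$

**Proof of Theorem 3(ii).** Since $|\psi|=1$, the jointly Gaussian variables $g(x)$ and $\nabla g(x)$ are uncorrelated, and hence independent. Applying the spherical Laplacian to the identity $\sum_iY_i^2=N$ gives
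$$\kappa(x)^2:=\mathbb E_G|\nabla g(x)|^2=k(k+d-2)/|x|^2.$$
We have $\mathbb E\kappa^2=k+k^2/(d-2)$, and Jensen's inequality gives $\mathbb E\kappa\ge\sqrt k\,(1-1/d)$. Hence $\mathbb E(\kappa-\sqrt k)^2\le5k^2/d$.

First let $f$ have an integrable weak gradient and be bounded away from $0$ and $1$. Put $b=\Phi^{-1}(f)$ and $h_t=\Phi((b-g)/t)$. Each $h_t$ has an integrable weak gradient, because $|\nabla g|=O(1/|x|)$ for fixed $G$ and $d\ge3$. By independence,
$$\mathbb E_G|\nabla h_t(x)|\le\frac{\varphi\big(b(x)/\sqrt{1+t^2}\big)}{\sqrt{1+t^2}}\sqrt{|\nabla b(x)|^2+\kappa(x)^2}.$$

As $t\to0$, we have $h_t\to\hat f_G$ in $L^1$ for almost every $G$. Lower semicontinuity, Fatou's lemma and dominated convergence give
$$\mathbb E_G\operatorname{Area}(\hat f_G)\le\mathbb E\sqrt{|\nabla f|^2+\kappa^2I(f)^2}\le B_k(f)+\frac{\mathbb E|\kappa-\sqrt k|}{\sqrt{2\pi}}\le B_k(f)+\frac k{\sqrt d}.$$

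For a general $f$ with $B_k(f)<\infty$, take functions $f_i$ of the preceding kind with $f_i\to f$ in $L^1$ and $B_k(f_i)\to B_k(f)$. These exist by the definition of $B_k$, after shrinking values slightly toward $1/2$.

Rounding $f_i$ and $f$ with the same $G$ gives expected $L^1$ distance $\mathbb E|f_i-f|$. Pass to a subsequence that converges for almost every $G$, and apply lower semicontinuity and Fatou's lemma again. $\square$

**Proof of Corollary 2.** The upper bound follows from Theorem 2 and Theorem 3(ii), as in Corollary 1.

For the lower bound, suppose that $h$ on $\mathbb R^d$ is within $\eta$ of $f$ in $L^1$. Fix the last $d-d_0$ coordinates at random. With probability at least $1-\sqrt\eta$, the resulting section of $h$ is within $\sqrt\eta$ of $f$. Thus $B_k^\eta(f)$, computed in dimension $d$, is at least $(1-\sqrt\eta)B_k^{\sqrt\eta}(f)$, computed in dimension $d_0$.

The latter quantity is independent of $d$ and tends to $B_k(f)$ as $\eta\to0$. Apply Theorem 3(i). $\square$

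### A.7 Stochastic Ensemble

**Proof of Theorem 4(i).** Suppose that there are $(k,1/j)$-balanced selectors $s_j=(s_{a,j})_a$ with areas below $\sqrt k\,\mathcal I(p)-\eta$. Choose a frame that captures every $s_a=(s_{a,j})_j$.

By Lemma 2(ii), the functions $\tilde s_a$ are nonnegative and sum to one. By Lemma 2(iii) and (F4),
$$\mathbb E[\tilde s_a\tilde T_\rho\tilde s_a]\ge\mathbb E\tilde s_a-O(\arccos\rho).$$
Letting $\rho\to1$ gives $\mathbb E\tilde s_a^2\ge\mathbb E\tilde s_a$. Hence $\tilde s$ is a partition of the model space.

Let $z^-$ consist of the coordinates of degree below $k$, and let $z^+$ consist of the rest. Take an affine function $q$ of finitely many coordinates of $z^-$, and a compactly supported $\chi\in C^1(\mathbb R)$. Integrating the balance condition over thresholds gives
$$\big|\mathbb E[(s_{a,j}-p_a)\chi(q(\xi_j))]\big|\le\frac1j\int|\chi'|.$$
So $\mathbb E[(\tilde s_a-p_a)\chi(q(z))]=0$. By dominated convergence, this also holds for $\chi=\cos$. Therefore $\mathbb E[\tilde s\mid z^-]=p$.

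Let $S$ be a finite set of coordinates of $z^+$. Fixing all other coordinates gives a random partition $\tilde s^S$ of $\mathbb R^S$. Choose $\rho\to1$ along a sequence for which $\tilde T_\rho\tilde s\to\tilde s$ in $L^2$ on almost every such section. Lower semicontinuity and Fatou's lemma give
$$\sqrt k\ \mathbb E\operatorname{Area}(\tilde s^S)\le\liminf_{\rho\to1}\frac12\sum_a\mathbb E|\tilde\nabla\tilde T_\rho\tilde s_a|\le\lim\operatorname{Area}(s_j).$$
The first inequality uses $l_i\ge k$ on $S$. The second uses Lemma 2(iv) and (F4).

The cell measures of $\tilde s^S$ form the conditional expectation of $\tilde s$ given the coordinates outside $S$. As $S$ exhausts $z^+$, the Hermite expansion shows that this converges in $L^2$ to $\mathbb E[\tilde s\mid z^-]=p$. By (F6),
$$\liminf_S\mathbb E\operatorname{Area}(\tilde s^S)\ge\mathcal I(p).$$
Thus $\lim\operatorname{Area}(s_j)\ge\sqrt k\,\mathcal I(p)$, a contradiction. $\square$

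**Proof of Theorem 4(ii).** Let $\chi_a$ indicate the $a$th cell of the partition of $\mathbb R^n$ that defines $\mathcal I(p)$. The selector is $s_a=\chi_a\circ\mathbf g$.

Put $h=T_\rho\chi_a$. Conditional on $\mathbf g(x)$, the gradient of $h\circ\mathbf g$ at $x$ has mean square $\kappa(x)^2|\nabla h(\mathbf g(x))|^2$. By Jensen's inequality and (F4),
$$\mathbb E_{\mathbf g}\operatorname{Area}(h\circ\mathbf g)\le\mathbb E\kappa\cdot\operatorname{Area}(\chi_a).$$
Let $\rho\to1$, use lower semicontinuity and Fatou's lemma, and sum over $a$. The expected area is at most $\sqrt{k+k^2/(d-2)}\ \mathcal I(p)$.

For base classifiers $\hat f_1,\dots,\hat f_n$, apply Lemma 4 with $F(x,z)=\sum_a\chi_a(z)\hat f_a(x)$. This gives the accuracy bound exactly as in Theorem 2.

Finally, the sets $\{q>0\}$ with $\deg q<k$ have VC dimension at most $kd^{k-1}$. By [20], they have a $1/d$-net in $L^1(\gamma)$ of size $\exp(O(d^{k-1}\ln d))$. Apply Lemma 4 to each $\chi_a$ and each set in the net, and take a union bound. With probability at least $1-1/d$, the selector is $\big(k,O(\sqrt{\ln d/d})\big)$-balanced. $\square$
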